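# The Pass–Space Exponent of Minimum Spanning Trees via Martingale Differences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ahn, Guha and McGregor showed that $O(1/\gamma)$ rounds of adaptive linear sketching, of size $\tilde O(n^{1+\gamma})$, recover a minimum spanning tree (MST) of an $n$-node graph. We show that for every fixed $\gamma\in(0,1]$ and polynomially bounded integer weights, the right number of rounds is exactly $\lceil 1/\gamma\rceil$. Sizes are measured in bits, and our lower bounds hold for all dynamic stream algorithms. For every fixed number $p$ of passes:

1. $\tilde O(n^{1+1/p})$ bits suffice to find an MST, and $\Omega(n^{1+1/p})$ bits are needed even to guess the parity of its weight with probability above $1/2+2^{-n}$. The best previous lower bound was $\tilde\Omega(n^{1+1/(2p-1)})$, for constant error.
2. Finding a $(1+\epsilon)$-approximate MST takes $\tilde\Theta(n\cdot\min\{n,1/\epsilon\}^{1/p})$ bits, for all $\epsilon$ below a constant depending on $p$.

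The lower bounds follow from a strong XOR theorem for multi-player pointer chasing, which we prove using a martingale inequality. We also show that if each node may send non-linear messages about its own edges, then two rounds and an expected total of $\tilde O(n)$ bits suffice.

## 1 Introduction

This paper determines how much space each additional round of adaptivity saves when sketching a minimum spanning tree. Ahn, Guha and McGregor [1] introduced linear sketches for graphs and gave two results about the MST. One round of size $\tilde O(n/\epsilon)$ approximates its weight to a factor $1+\epsilon$, and $O(p)$ rounds of size $\tilde O(n^{1+1/p})$ find the tree exactly. Their spanning forest sketch is now known to be optimal [12]. For the MST, the exponent was not known for any $p\ge2$.

**Dynamic Streams and Adaptive Sketches.** We consider simple graphs on $n$ nodes with integer weights in $[W]$, where $W\le n^{O(1)}$. A dynamic stream inserts and deletes edges, and each update names the weight of its edge. An algorithm reads the stream $p$ times and computes its output from its final memory state.

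As in [1], a sketch measures the indicator vector whose coordinates are the combinations of a node pair and a weight. The measurements of a round may depend on earlier outcomes. Measurements have finite precision, and the size of a sketch is its number of bits. A $p$-round sketch can be evaluated in $p$ passes. We therefore give our algorithms as sketches and prove our lower bounds for streams. The lower bounds allow unlimited computation and free random bits.

**Earlier Lower Bounds.** For one pass, an $\Omega(n^2)$ bound is folklore. Assadi, Kol and Zhang [3] proved that, for $p=o(\log n/\log\log n)$, comparing the MST weight with a given threshold in $p$ passes requires $\tilde\Omega(n^{1+1/(2p-1)})$ bits. Thus the exponent is $1+\Theta(1/p)$. Their proof starts from a two-party pointer chasing problem and combines many copies of it by an information-theoretic XOR lemma that builds on Yu [14]. We use essentially their graph construction, with a different communication problem and a different analysis.

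### 1.1 Our Results and Roadmap

Section 2 explains the obstacles and collects our tools. The results fall into three groups.

1. *Lower bounds:* Let $M=\min\{n,W\}$ and suppose $M^{1/p}\ge Cp^2$ for a suitable constant $C$. Guessing the parity of the MST weight in $p$ passes with advantage above $2^{-n}$ requires $\Omega(nM^{1/p}/p^4)$ bits. With $M=\min\{n,W,1/\epsilon\}$ and the same condition, the same bound holds for finding a $(1+\epsilon)$-approximate MST. For the exact problem in two passes, this raises the lower bound from $n^{4/3}$ to $n^{3/2}$. See Sections 3 and 4.

2. *Matching sketches:* In both cases, exactly $p$ rounds of size $\tilde O(nM^{1/p})$ suffice. These algorithms combine known ingredients. For $p\le\log n$, their size is already $\tilde O(n)$ whenever the condition above fails. See Section 5.

3. *Non-linear sketches:* If each node may write an arbitrary function of its incident edges on a shared board, an MST can be found in two rounds with $O(n\log^3n)$ bits in total, in expectation. See Section 6.

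Our bound for approximation concerns finding a tree. We do not determine the multi-pass complexity of merely estimating its weight.

## 2 Round Elimination in $L_q$

The usual source of multi-pass lower bounds is pointer chasing in a tree, arranged so that each pass uncovers one more pointer. Three issues arise for the MST.

1. *Two players are not enough.* If the stream is cut in two, $p$ passes give $2p-1$ messages. Each message can complete a round of sketching: the receiver adds her share of the sketch, decodes it, and replies with the outcome and her share of the next sketch. By Theorem 5.1, two players then need only $\tilde O(n^{1+1/(2p-1)})$ bits, so the exponent of [3] is optimal for them. We use one player per level of the tree, as in lower bounds for selection and related problems [6, 8].

2. *The inputs overlap.* A player who deletes an edge must know that it is present, so she must see part of the earlier players' inputs.

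3. *The answer is one bit.* We need the costs of $\Theta(n)$ instances to add up. Showing that a protocol learns little about each instance does not rule out that it learns their parity.

For one message and disjoint inputs, Ben-Aroya, Regev and de Wolf [5] handle the third issue by hypercontractivity, which they derive from the convexity inequality of Ball, Carlen and Lieb [4]. We follow their idea, but replace Fourier characters by martingale differences, which fit the overlap between the inputs. We then carry a single $L_q$ norm through all $p$ passes.

**A Martingale Inequality.** Let $0<\theta\le1$ and $q=1+\theta$, and write $\|f\|_q=(\mathbb E|f|^q)^{1/q}$. We need only the commutative case of the following result.

**Lemma 2.1** (Ricard, Xu [13]). *For every real function $f$ on a finite probability space and every conditional expectation operator $E$,*
$$\|Ef\|_q^2+\theta\,\|f-Ef\|_q^2\le\|f\|_q^2 .$$

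Consider a finite product space whose independent coordinates include $Z_{a,j}$ for $a\in[m]$ and $j\in[d]$. For $0\le j\le d$, let $E_{a,j}$ be the operator that averages over $Z_{a,j+1},\dots,Z_{a,d}$. For $j\in[d]$, let $D_{a,j}=E_{a,j}-E_{a,j-1}$. All these operators commute. Put $\eta=(\theta d)^{-1/2}$.

**Lemma 2.2.** *Fix a function $H$ and a set $A\subseteq[m]$, and choose $(j_a)_{a\in A}$ uniformly from $[d]^A$. Then*
$$\mathbb E_{j}\Big\|\prod_{a\in A}D_{a,j_a}H\Big\|_q^q\le\eta^{q|A|}\,\|H\|_q^q .$$

*Proof.* Lemma 2.1 gives $\theta\|D_{a,j}H\|_q^2\le\|E_{a,j}H\|_q^2-\|E_{a,j-1}H\|_q^2$. Summing over $j$ shows that the average of $\|D_{a,j}H\|_q^2$ is at most $\eta^2\|H\|_q^2$. Applying this once for each $a\in A$ gives
$$\mathbb E_j\Big\|\prod_{a\in A}D_{a,j_a}H\Big\|_q^2\le\eta^{2|A|}\|H\|_q^2 .$$
Since $q\le2$, Jensen's inequality completes the proof. □

**Sketching Primitives.** Our algorithms use two known sketches. In both, $c$ is an arbitrarily large constant and the size includes the random seed.

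**Lemma 2.3** (Jowhari, Sağlam, Tardos [10]). *There is a linear sketch of $O(\log^2n)$ bits for 0/1 vectors of dimension $n^{O(1)}$ with the following behavior, up to statistical distance $n^{-c}$. On a non-zero vector it reports failure with probability at most $1/2$, and otherwise returns a uniformly random non-zero coordinate. On the zero vector it returns nothing.*

**Lemma 2.4** (Ahn, Guha, McGregor [1]). *Fix $k$ disjoint sets of nodes and a range of weights. Contract each set, and keep the edges in that range that join two different sets. A linear sketch of $O(k\log^3n)$ bits returns a spanning forest of this multigraph with probability at least $1-n^{-c}$.*

Lemma 2.4 is the spanning forest algorithm of [1], with the vectors of the nodes in each set added together at the start.

## 3 Pointer Chasing

### 3.1 The Game

**Definition 1.** *Take $m$ complete $d$-ary trees of depth $p$. Label each internal vertex with a pointer in $[d]$ and each leaf with a bit, all independently and uniformly. Let $U_k$ denote the labels at depth $k$.*

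*There are players $0,\dots,p$. Player $k$ sees $U_k$. If $k<p$, then for each vertex at depth $k$ with pointer $j$, she also sees all labels in the subtrees rooted at its children $1,\dots,j-1$. In each of $p$ passes, the players write messages of predetermined lengths on a shared board, in the order $p,p-1,\dots,0$.*

Following the pointers from the root of tree $a$ gives a path. Let $\sigma_{k,a}$ be the label at depth $k$ on this path, and let $\sigma_k=(\sigma_{k,a})_{a\in[m]}$. The players want to learn the leaf bits $\sigma_p\in\{0,1\}^m$.

For each $k$, the coordinates of $(\sigma_{\le k},U_{>k})$ are independent and uniform. Given them, so are the remaining labels.

Fix a deterministic protocol. For a possible transcript $\tau$ of the first $k$ passes, define
$$P_k(\tau,\sigma_{\le k},U_{>k})=\Pr[\text{the first $k$ passes produce }\tau\mid\sigma_{\le k},U_{>k}].$$
Thus $P_0=1$. For a function $F$ of a partial transcript and the labels, we use the norm
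$$\|F\|=\Big(\sum_\tau\mathbb E\,|F(\tau,\cdot)|^q\Big)^{1/q}.$$
Transcripts are summed here rather than averaged. As a result, writing more messages never increases the norm, and we pay for the communication only once, at the end.

### 3.2 A Single Pass

Fix $k\in[p]$. Write the transcript of the first $k$ passes as $(\tau,e,l)$. Here $\tau$ covers the first $k-1$ passes, $e$ holds the messages of players $p,\dots,k$ in pass $k$, and $l$ holds those of players $k-1,\dots,0$.

Let $Z_{a,1},\dots,Z_{a,d}$ be the labels of the children of the depth-$(k-1)$ vertex on path $a$. The values $\sigma_0,\dots,\sigma_{k-2}$ determine which coordinates of $U_k$ these are. Put $j_a=\sigma_{k-1,a}$, so that $\sigma_{k,a}=Z_{a,j_a}$.

Let $\mathcal C$ be conditional expectation given $(\sigma_{\le k},U_{>k})$. On a function of $(\sigma_{<k},U_{\ge k})$, it averages over all of $U_k$ except the $m$ coordinates $Z_{a,j_a}$.

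**Lemma 3.1.** *We have $P_k=\mathcal C[\beta\alpha P_{k-1}]$ for non-negative functions $\alpha$ and $\beta$ such that:*

1. *$\alpha$ depends only on $(\tau,e,U_{\ge k})$, and $\sum_e\alpha\le1$.*
2. *$\beta$ depends only on $(\tau,e,l,\sigma_{<k},U_{\ge k})$, and $\sum_l\beta\le1$. For fixed $\sigma_{<k}$, it does not depend on any $Z_{a,j}$ with $j\ge j_a$.*

*Proof.* Say that a player *agrees* with a partial transcript $\rho$ if each of her messages in $\rho$ is what she would write after the preceding part of $\rho$. Let $I(\rho)$ indicate that players $k,\dots,p$ agree with $\rho$. This is a function of $U_{\ge k}$. Let $\Lambda(\rho)$ be the probability, given $(\sigma_{<k},U_{\ge k})$, that players $0,\dots,k-1$ agree with $\rho$. Under the same conditioning, the transcript begins with $\rho$ with probability $I(\rho)\Lambda(\rho)$.

Set $\alpha=I(\tau,e)$ and $\beta=\Lambda(\tau,e,l)/\Lambda(\tau)$, with $\beta=0$ if $\Lambda(\tau)=0$. Since $P_{k-1}=I(\tau)\Lambda(\tau)$, the product $\beta\alpha P_{k-1}$ is the conditional probability of $(\tau,e,l)$. Applying $\mathcal C$ gives $P_k$. The two sums are at most 1 because a player's input and the board determine her next message.

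Finally, no player $i<k$ sees $Z_{a,j}$ for $j\ge j_a$. The depth-$i$ ancestor of that vertex lies on path $a$, and the route from this ancestor to the vertex uses a child whose index is at least the ancestor's pointer. This holds whatever the labels off the paths are. Hence $\Lambda$ does not depend on $Z_{a,j}$. □

### 3.3 All Passes

We now split $P_k$ into signed terms. Informally, the term indexed by $T$ accounts for the protocol being ahead of schedule on the trees in $T$.

**Lemma 3.2.** *For $0\le k\le p$ we can write $P_k=\sum_{T\subseteq[m]}P_{k,T}$, where each $P_{k,T}$ is a function of the same variables as $P_k$, and:*

1. *$P_{k,T}$ does not depend on $\sigma_{k,a}$ for any $a\notin T$.*
2. *$\|P_{k,T}\|\le(k\eta)^{|T|}$, with the convention $0^0=1$.*

*Proof.* For $k=0$, take $P_{0,\emptyset}=1$ and let all other terms be zero. For $k\ge1$, use the notation of Section 3.2. For disjoint $A,B\subseteq[m]$, define
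$$R_{A,B}=\mathcal C\Big[\beta\cdot\prod_{a\notin A\cup B}E_{a,j_a-1}\prod_{a\in A}D_{a,j_a}\,\big(\alpha P_{k-1,B}\big)\Big].$$
The operators act on $U_k$, with the transcript and $\sigma_{<k}$ held fixed. Put $P_{k,T}=\sum_{A\subseteq T}R_{A,T\setminus A}$.

*The terms sum to $P_k$.* Fix $B$. Since $E_{a,j_a}=E_{a,j_a-1}+D_{a,j_a}$,
$$\sum_{A\subseteq[m]\setminus B}R_{A,B}=\mathcal C\Big[\beta\cdot\prod_{a\notin B}E_{a,j_a}(\alpha P_{k-1,B})\Big]=\mathcal C[\beta\alpha P_{k-1,B}].$$
The second equality holds because $E_{a,j_a}$ averages over variables that $\beta$ ignores and that $\mathcal C$ averages over anyway. Now sum over $B$ and use Lemma 3.1.

*The first property.* If $a\notin A\cup B$, then $E_{a,j_a-1}$ removes the dependence on $Z_{a,j_a}=\sigma_{k,a}$. The factor $\beta$ does not depend on this variable either.

*The second property.* Conditional expectations do not increase the norm. Neither does multiplication by $\beta$, since $\sum_l\beta^q\le1$. Therefore
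$$\|R_{A,B}\|\le\Big\|\prod_{a\in A}D_{a,j_a}(\alpha P_{k-1,B})\Big\|,$$
where the norm on the right sums over $(\tau,e)$.

Fix $\tau$, $e$, the values $\sigma_0,\dots,\sigma_{k-2}$, and the $j_a$ with $a\notin A$. Then $H=\alpha P_{k-1,B}$ is a function of $U_{\ge k}$ that does not depend on $(j_a)_{a\in A}$. For $\alpha$ this follows from Lemma 3.1. For $P_{k-1,B}$ it follows by induction, as $A\cap B=\emptyset$.

The pointers $(j_a)_{a\in A}$ are uniform and independent of $U_{\ge k}$, so Lemma 2.2 applies to $H$. Summing over $(\tau,e)$ and averaging over the fixed pointers gives
$$\|R_{A,B}\|\le\eta^{|A|}\,\|\alpha P_{k-1,B}\|\le\eta^{|A|}\,\|P_{k-1,B}\|,$$
where the last step uses $\sum_e\alpha^q\le1$. By the triangle inequality,
$$\|P_{k,T}\|\le\sum_{A\subseteq T}\eta^{|A|}\big((k-1)\eta\big)^{|T|-|A|}=(k\eta)^{|T|}.\qquad\square$$

**Theorem 3.1.** *Let $d\ge100p^2$. Suppose a randomized protocol for the game writes $s\le md/(1000p^2)$ bits in total, and makes its guess from the board and the random bits. Then:*

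1. *A guess of $\bigoplus_a\sigma_{p,a}$ is correct with probability at most $1/2+9^{-m}$.*
2. *A guess of $\sigma_p$ is correct in at least $0.9m$ coordinates with probability at most $0.92^m$.*

*Proof.* By averaging, we may fix the random bits. Choose $\theta=100p^2/d$, so that $p\eta=1/10$ and $\theta s\le m/10$. There are at most $2^s$ transcripts, and $1-1/q\le\theta$. Hölder's inequality and Lemma 3.2 give
$$\sum_\tau\mathbb E|P_{p,T}|\le2^{\theta s}\,\|P_{p,T}\|\le2^{m/10}\,10^{-|T|}.\tag{1}$$

For the first claim, let $\chi=\prod_a(-1)^{\sigma_{p,a}}$ and let $g(\tau)\in\{\pm1\}$ be the guess. Its correlation with $\chi$ is
$$\sum_T\sum_\tau g(\tau)\,\mathbb E[\chi P_{p,T}].$$
If some $a$ is missing from $T$, averaging over $\sigma_{p,a}$ shows that the term is zero. Only $T=[m]$ remains, so by (1) the correlation is at most $2^{m/10}10^{-m}\le9^{-m}$.

For the second claim, let $X$ be the number of correct coordinates, a function of $\tau$ and $\sigma_p$. Then $\mathbb E\,3^X=\sum_T\sum_\tau\mathbb E[3^XP_{p,T}]$. In the term for $T$, each $a\notin T$ contributes a factor that averages to exactly 2, and each $a\in T$ contributes a factor of at most 3. By (1),
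$$\mathbb E\,3^X\le2^{m/10}\sum_T2^{m-|T|}\,0.3^{|T|}=(2^{0.1}\cdot2.3)^m .$$
Markov's inequality finishes the proof, because $2^{0.1}\cdot2.3/3^{0.9}<0.92$. □

## 4 Lower Bounds for Minimum Spanning Trees

### 4.1 From Pointers to Deletions

Let $M\le\min\{n,W\}$ satisfy $M^{1/p}\ge Cp^2$, where $C=12000$. Set
$$m=\lfloor n/2\rfloor,\qquad d=\lfloor(M/60)^{1/p}\rfloor .$$
Then $d\ge M^{1/p}/120\ge100p^2$ and $2d^p\le M/30$.

The graph has nodes $u_1,\dots,u_m$ and $n-m$ *hubs*. The hubs are joined by a fixed path of edges of weight 1. Among them are distinct hubs $h_{x,b}$ for $0\le x<d^p$ and $b\in\{0,1\}$.

Number the leaves of each tree from left to right, starting at 0. If leaf $x$ of tree $a$ has label $b$, its edge is $(u_a,h_{x,b})$, with weight $2x+b+1$. The stream is built as follows.

1. Player $p$ inserts the hub path and the edges of all leaves.
2. For $k=p-1,\dots,0$, player $k$ considers each vertex at depth $k$. If its pointer is $j$, she deletes all remaining edges of leaves in the subtrees rooted at its children $1,\dots,j-1$.

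Player $k$ can do this because she sees all labels in those subtrees, and these labels determine which of their edges remain. The graph is simple at all times, no edge is inserted twice, and there are at most $n^2$ updates.

Let $x_a$ be the leaf at the end of path $a$, and let $\mu_a=2x_a+\sigma_{p,a}+1$.

**Lemma 4.1.** *The MST weight of the final graph is $\mathrm{OPT}=(n-m-1)+\sum_a\mu_a$. From any spanning tree of weight at most $\mathrm{OPT}+m/10$, one can read off a guess of $\sigma_p$ that is correct in at least $0.9m$ coordinates.*

*Proof.* The edge of $x_a$ is never deleted. Any leaf to its left branches off path $a$ through a child smaller than the pointer, so its edge is deleted. Hence $u_a$ has a unique lightest edge, of weight $\mu_a$. These edges and the hub path form a spanning tree of the stated weight.

Root any spanning tree at a hub, and charge each other node for the edge to its parent. A hub pays at least 1 and $u_a$ pays at least $\mu_a$, so no spanning tree is lighter.

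Moreover, $u_a$ pays at least $\mu_a+1$ unless its parent is $h_{x_a,\sigma_{p,a}}$. So guess $\sigma_{p,a}=b$ when the parent of $u_a$ is $h_{x,b}$. Each wrong guess adds at least 1 to the weight. □

A $p$-pass algorithm with $S$ bits of memory gives a protocol: each player runs it on her updates and writes the resulting state on the board. This uses $p(p+1)S$ bits. Thus Theorem 3.1 applies whenever $S\le c_0\,nM^{1/p}/p^4$, for a sufficiently small absolute constant $c_0>0$.

### 4.2 The Exact Weight

By Lemma 4.1, $\mathrm{OPT}\equiv n-1+\sum_a\sigma_{p,a}\pmod 2$. Since $9^{-m}\le2^{-n}$, the first part of Theorem 3.1 gives our main result.

**Theorem 4.1.** *Let $M=\min\{n,W\}$ and assume $M^{1/p}\ge Cp^2$. On the random stream above, a $p$-pass algorithm using at most $c_0\,nM^{1/p}/p^4$ bits outputs the parity of the MST weight with probability at most $1/2+2^{-n}$.*

Because the advantage is so small, the decision problem of [3] is covered as well.

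**Corollary 4.1.** *Under the same assumption, deciding whether the MST weight is at least a threshold given in advance, in $p$ passes and with success probability $2/3$, requires $\Omega\big(nM^{1/p}/(p^4\log n)\big)$ bits.*

*Proof.* Our instances have $\mathrm{OPT}\in[n^2]$. Choose $z\in[n^2]$ uniformly and test the thresholds $z$ and $z+1$ in parallel. Use $O(\log n)$ repetitions, so that each test errs with probability at most $1/(8n^2)$. If the tests indicate that $\mathrm{OPT}=z$, output the parity of $z$. Otherwise output a random bit. The success probability is at least $\frac12+\frac1{2n^2}-\frac1{4n^2}>\frac12+2^{-n}$. □

### 4.3 Approximate Trees

Suppose in addition that $M\le1/\epsilon$. Then
$$\epsilon\cdot\mathrm{OPT}\le\epsilon n\cdot2d^p\le n/30\le m/10 .$$
So Lemma 4.1 turns a $(1+\epsilon)$-approximate MST into a guess that is correct in at least $0.9m$ coordinates. The second part of Theorem 3.1 now gives the following.

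**Theorem 4.2.** *Let $M=\min\{n,W,1/\epsilon\}$ and assume $M^{1/p}\ge Cp^2$. On the random stream above, a $p$-pass algorithm using at most $c_0\,nM^{1/p}/p^4$ bits outputs a $(1+\epsilon)$-approximate MST with probability at most $0.92^{\lfloor n/2\rfloor}$.*

## 5 Matching Sketches

### 5.1 Arbitrary Weights

Break ties between weights by a fixed order on node pairs. Call an edge *live* for a forest $F$ if it is not in $F$ and its endpoints are not joined by a path of lighter edges of $F$. We use two standard facts.

- If $F\subseteq G$ and no edge of $G$ is live, then $F$ is the minimum spanning forest of $G$.
- If $F'$ is the minimum spanning forest of $F\cup Y$, then every edge that is live for $F'$ is live for $F$ and lies outside $Y$.

Whether a coordinate is live depends only on $F$, so a sketch can be restricted to the live coordinates. The algorithm in Figure 1 repeats the sampling step of Karger, Klein and Tarjan [11]. We analyze it in the manner of Clarkson [7].

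> **Algorithm SAMPLE-LIVE**
>
> 1. Set $F=\emptyset$, $Q=n^{1/p}$ and $N=\lceil12nQ\ln n\rceil$.
> 2. In each of $p$ rounds:
>    (a) Apply $N$ fresh copies of Lemma 2.3 to the coordinates that are live for $F$.
>    (b) Replace $F$ by the minimum spanning forest of $F$ and the sampled edges.
> 3. Return $F$.

Figure 1: The SAMPLE-LIVE Algorithm

**Lemma 5.1.** *With high probability, each round divides the number of live edges by at least $Q$.*

*Proof.* Treat the samplers as ideal, which changes probabilities by at most $Nn^{-c}$. Let $L$ be the set of live edges before the round. Call a forest of $G$ *bad* if more than $|L|/Q$ edges of $L$ are live for it.

For a fixed bad forest, each sampler returns one of these edges with probability at least $1/(2Q)$. So all samplers miss them with probability at most $e^{-N/(2Q)}\le n^{-6n}$. There are at most $n^n$ forests. Hence, with high probability, every bad forest has a live sampled edge. The new $F$ has none, so it is not bad. □

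After $p-1$ rounds, at most $n^2/Q^{p-1}=nQ$ edges are live. The last round misses any given one with probability at most $e^{-N/(2nQ)}\le n^{-6}$. With high probability it finds them all, and no live edge remains.

**Theorem 5.1.** *There is a $p$-round adaptive sketch with $O(n^{1+1/p}\log^3n)$ bits per round that finds an MST with high probability. It can be evaluated in $p$ passes within the same space.*

### 5.2 Small Weights and Approximation

Let $G_{\le t}$ be the subgraph of edges of weight at most $t$, and let $cc(t)$ be its number of components. Sketching every $G_{\le t}$ gives a one-round algorithm of size $\tilde O(nW)$ [1, 3]. With more rounds, we can refine the thresholds gradually.

Put $Q=\lceil W^{1/p}\rceil$ and $\Delta_i=Q^{p-i}$. After round $i$, we will hold a set $H$ of $O(nQ)$ edges of $G$ such that $H_{\le t}$ and $G_{\le t}$ have the same components for every multiple $t$ of $\Delta_i$.

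In round $i$, divide $(0,Q^p]$ into intervals $(t,t+\Delta_{i-1}]$. Call a component of $G_{\le t}$ *active* for this interval if it is not a component of $G_{\le t+\Delta_{i-1}}$. The active components are known from the previous round. In round 1 there is a single interval, and we declare all $n$ nodes active.

For each interval and each $j\in[Q]$, apply Lemma 2.4 to the active components and the weights in $(t,t+j\Delta_i]$. The new $H$ is the union of the returned forests.

**Lemma 5.2.** *Each round uses $O(nQ\log^3n)$ bits and, with high probability, establishes the stated property of $H$.*

*Proof.* For $i\ge2$, an interval has at most $2\big(cc(t)-cc(t+\Delta_{i-1})\big)$ active components. These numbers sum to at most $2n$. This bounds the size of the sketch, the size of $H$, and the number of uses of Lemma 2.4.

For correctness, take the intervals in increasing order, and assume that the new $H_{\le t}$ has the components of $G_{\le t}$. An edge with weight in the interval either lies inside a component of $G_{\le t}$ or joins two active components. So adding the $j$th forest gives the components of $G_{\le t+j\Delta_i}$. The case $j=Q$ supplies the assumption for the next interval. □

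After round $p$, the components of $H$ and $G$ agree at every threshold, so $H$ contains an MST. For a $(1+\epsilon)$-approximation with $\epsilon\le1$, round the weights up to powers of $1+\epsilon$ and run the algorithm on the resulting $O(\epsilon^{-1}\log n)$ weight classes.

**Theorem 5.2.** *With high probability, $p$ rounds (or passes) with $O(nW^{1/p}\log^3n)$ bits each suffice to find an MST. For $\epsilon\in(0,1]$, $p$ rounds with $O(n(\epsilon^{-1}\log n)^{1/p}\log^3n)$ bits each suffice to find a $(1+\epsilon)$-approximate MST.*

The assumption in Section 4 implies $p=O(\log n)$. Theorems 5.1 and 5.2 therefore match Theorems 4.1 and 4.2 up to polylogarithmic factors.

## 6 A Discussion about Non-Linear Sketches

The MST sketch of [1] is linear, and it is also assembled from pieces that each depend on the edges at one node. We close by showing that the second restriction alone does not force the tradeoff above.

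Suppose each node sees its incident edges and shared random bits, and in each round writes an arbitrary message on a shared board. We count the total number of bits, so some nodes may write much more than others. The protocol below combines the counting argument of [11] with contraction onto random centers, as in star contraction [2]. Holm et al. [9] prove a related sampling bound for unweighted graphs.

For each power of two $k\le n$, let $V_k$ contain each node independently with probability $\min\{1,(2\ln n)/k\}$. Give each node pair $e$ an independent uniform value $\xi_e\in[0,1]$.

1. In the first round, each node writes its lightest edge into each $V_k$, if there is one. For each $j$, it also writes its $j$th lightest edge $e$ if $\xi_e\le2/j$. Let $F$ be the minimum spanning forest of the written edges.
2. In the second round, each node writes all its edges that are live for $F$.

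The board then contains an MST. The first round writes $O(n\log n)$ edges in expectation, and the next lemma bounds the second round.

**Lemma 6.1.** *The expected number of edges that are live for $F$ is $O(n\log^2n)$.*

*Proof.* Each edge has a position in the sorted edge list of each of its endpoints. Say that it has *class* $k$ if the smaller position lies in $[k,2k)$. An edge of class $k$ with $\xi_e\le1/k$ is written in the first round. Call such an edge *selected*.

Call an edge $e$ of class $k$ *anchored* if each endpoint either lies in $V_k$ or has an edge into $V_k$ that is lighter than $e$. An endpoint and its $k-1$ nearest neighbors all miss $V_k$ with probability at most $n^{-2}$. So the expected number of unanchored edges is $O(1)$.

Fix $k$ and $V_k$, and scan the anchored edges of class $k$ in increasing order. Let $K$ consist of each node's lightest edge into $V_k$, together with the selected edges of class $k$. Call $e$ *open* if the edges of $K$ lighter than $e$ do not connect its endpoints. Every live anchored edge is open.

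Whether $e$ is open does not depend on $\xi_e$, so an open edge is selected with probability $1/k$. A selected open edge merges two components that both meet $V_k$, which can happen at most $|V_k|$ times. Hence the expected number of open edges is at most $k\,\mathbb E|V_k|\le2n\ln n$. Summing over the $O(\log n)$ classes proves the lemma. □

**Theorem 6.1.** *With arbitrary per-node messages and shared randomness, there is a two-round protocol that always finds an MST and writes $O(n\log^3n)$ bits in total, in expectation.*

By Theorem 4.1, two rounds of linear measurements need $\Omega(n^{3/2})$ bits when $W\ge n$.
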